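# The Accuracy–Robustness Trade-off of Image Reconstruction over All Non-Linear Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a reconstruction network minimizes the clean error plus $\lambda$ times the worst-case error. Raj, Bresler and Li solved this problem for a linear network, white signals, and one perturbation shared by all signals. We solve it over all measurable reconstruction maps, with a separate worst-case perturbation for every signal. For Gaussian data with any covariance, measurement matrix and noise, we determine the whole accuracy–robustness frontier, up to a relative error that vanishes with an effective dimension and has no other dependence on conditioning. The optimum is attained by a quadratic test that switches between two linear maps. For white signals these are explicit singular-value filters. They remain optimal for a large class of non-Gaussian priors, and are exactly optimal for random-phase signals. For every $\lambda>0$ there are problems on which all linear networks are strictly suboptimal. In high dimension, insisting on optimal clean accuracy costs at most a factor of 4 in adversarial error. This factor is sharp, whereas for linear networks the cost is unbounded. With a shared perturbation the trade-off disappears.

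## 1. Introduction

Networks that reconstruct images from indirect measurements can be very sensitive to small perturbations (Antun et al., 2020). The measurement model is
$$y=Ax+v,\qquad A\in\mathbb R^{m\times n},$$
with signal $x$ and noise $v$. Raj et al. (2020) adapted adversarial training (Madry et al., 2018) to this setting, using a weighted sum of the errors on clean and perturbed measurements. Their theorem assumes $v=0$, $\mathbb Ex=0$ and $\operatorname{cov}(x)=I$. It states that the best *linear* map, against one perturbation *shared* by all signals, is the pseudo-inverse of $A$ with its largest singular values clipped. It covers neither non-linear networks nor the signal-dependent perturbations against which they are trained and tested.

Later exact results also concern linear maps. Javanmard et al. (2020) and Dohmatob & Scetbon (2023) describe the trade-off for linear predictors of a scalar. Krainovic et al. (2023) find the most robust symmetric linear denoiser in high dimension, and conjecture its analogue for general $A$. Their objective has no clean term. Closest to our problem, Zhang et al. (2021) study the weighted objective for Gaussian inverse problems and bound the gap between the two errors of a linear map. Their low-dimensional experiments suggest that non-linear networks do not improve the trade-off.

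Less is known beyond linear maps. Affine estimators are minimax over Wasserstein balls around a Gaussian (Nguyen et al., 2023), again without a clean term. Van Maarschalkerwaart et al. (2026) give upper bounds for Lipschitz maps. Bahmani (2024) and Gottschling et al. (2025) prove general obstructions to being both accurate and stable, without determining the frontier. Javidi et al. (2015) characterize a weighted minimax estimator for a scalar signal attacked by independent Gaussian noise.

In this paper, we determine the frontier over all maps (Theorem 1) and give it in closed form for white signals (Theorem 2). A non-linear map can test whether its input is statistically typical. An attacker must then either preserve the distribution of the measurements, which limits the damage, or face a second map chosen for robustness alone. We prove that one quadratic test suffices and that no other mechanism does better. We also solve the shared-perturbation problem of Raj et al. over all maps (Theorem 3).

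Several ingredients are borrowed. Distribution-preserving, or *stealthy*, attacks, including sign flips, come from secure control (Bai et al., 2017; Guo et al., 2017). Attack detection is a familiar defense for classifiers (Metzen et al., 2017). Our use of a Gaussian saddle point follows Pinsker (1980) and Nguyen et al. (2023).

## 2. Proposed Method

### 2.1 Adversarial Training

Fix $\epsilon,\lambda>0$. For a Borel map $f:\mathbb R^m\to\mathbb R^n$, define
$$C(f)=\mathbb E\|f(y)-x\|^2,$$
$$R(f)=\mathbb E\sup_{\|\delta\|\le\epsilon}\|f(y+\delta)-x\|^2,\qquad \bar R(f)=\sup_{\|\delta\|\le\epsilon}\mathbb E\|f(y+\delta)-x\|^2 .$$
Norms are Euclidean for vectors and spectral for matrices, and we identify a matrix with its linear map. We study
$$J_\lambda=\inf_f\,[C(f)+\lambda R(f)],\qquad \bar J_\lambda=\inf_f\,[C(f)+\lambda\bar R(f)].$$
The first is the training objective proposed by Raj et al. The second is their surrogate, which their theorem minimizes over linear $f$.

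### 2.2 Problem Formulation

Let $x$ and $y$ be centered, with covariances $\Sigma_x\ne0$ and $\Sigma_y$. We assume $\Sigma_y\succ0$. This loses nothing, because projecting the input of $f$ onto the range of $\Sigma_y$ increases none of the three errors.

The following definitions depend only on second moments, so we state them for Gaussian $(x,y)$. An *attack* is a centered vector $u\in\mathbb R^m$ that is jointly Gaussian with $(x,y)$. It may use additional randomness. It is *feasible* if $\mathbb E\|u-y\|^2\le\epsilon^2$, and *stealthy* if $\operatorname{cov}(u)=\Sigma_y$. For a matrix $B$, put
$$r(B)=\max_{u\text{ feasible}}\mathbb E\|Bu-x\|^2,\qquad s(B)=\max_{u\text{ feasible, stealthy}}\mathbb E\|Bu-x\|^2 .$$
Both are convex in $B$, and both are values of semidefinite programs in the covariance of $(x,y,u)$. Let $B_*$ minimize $r$, and set
$$r_*=r(B_*),\qquad \rho(B)=\max\{s(B),r_*\},$$
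$$j_\lambda=\min_B\,[C(B)+\lambda\rho(B)].\tag{1}$$

Let $\kappa=\|\Sigma_x\|$. The *effective dimension* is $N=r_*/\kappa$. We call $B$ *admissible* if $B\Sigma_yB^T\preceq\kappa I$. The Wiener filter $W$, which minimizes $C$ over matrices, is admissible. We write $C_0=C(W)$.

### 2.3 Gated Reconstruction

**Algorithm 1.** *Input:* an admissible matrix $B$, a threshold $D\ge 0$, and a possibly perturbed measurement $w$.

1. Let $\gamma\ge0$ be a Lagrange multiplier for the feasibility constraint in $s(B)$.
2. Let $T\succeq0$ solve $T\Sigma_yT=\operatorname{cov}(\gamma y-B^Tx)$, and put $G=B^TB-\gamma I+T$.
3. Return
$$f(w)=\begin{cases}Bw&\text{if }w^TGw\le\operatorname{tr}(G\Sigma_y)+D,\\ B_*w&\text{otherwise.}\end{cases}\tag{2}$$

In the first case we say that the gate *accepts* $w$.

## 3. Theoretical Analysis

The first theorem shows that the pairs $(C(B),\rho(B))$ describe the performance attainable by arbitrary maps.

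**Theorem 1.** *Let $(x,y)$ be centered and jointly Gaussian, with $N\ge3$.*

*(i) For every Borel map $f$ there is an admissible $B$ such that*
$$C(f)\ge C(B),\qquad R(f)\ge\Big(1-\frac{33\log N}{\sqrt N}\Big)\rho(B).$$

*(ii) For every admissible $B$ and $t>0$, the map (2) with $D=2t\sqrt{\kappa\rho(B)}$ satisfies*
$$C(f)\le C(B)+\sqrt6\,e^{-t/4}r_*,\qquad R(f)\le\Big(1+\frac{2t+14}{\sqrt N}\Big)\rho(B).$$

*(iii) Consequently,*
$$\Big|\frac{J_\lambda}{j_\lambda}-1\Big|\le\frac{33\log\big(N(1+1/\lambda)\big)}{\sqrt N}.$$

*Proof.* See Appendix A.2. ∎

No relation between $A$, $\Sigma_x$ and the noise covariance is assumed.

The theorem bounds the price of accuracy. A stealthy attack has $\mathbb E\|(B-W)u\|^2=C(B)-C_0$, so the triangle inequality gives
$$\big|\sqrt{s(B)}-\sqrt{s(W)}\big|\le\sqrt{C(B)-C_0}.\tag{3}$$
Since $C(B_*)\le s(B_*)\le r_*$, we obtain
$$\rho(W)\le\big(\sqrt{r_*}+\sqrt{r_*-C_0}\big)^2\le4r_*.\tag{4}$$
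As $N\to\infty$, the gated Wiener filter with $t=\log N$ therefore has clean error $C_0+o(r_*)$. Its adversarial error is at most $4+o(1)$ times that of any other map.

We next consider the setting of Raj et al.: $v=0$, $\Sigma_x=I$ and $A=USV^T$. We assume that the law of $\xi=V^Tx$ is invariant under sign changes of its coordinates, but it need not be Gaussian.

The component of $x$ in the null space of $A$ then has conditional mean zero given $y$. By Jensen's inequality it is optimal to estimate it by zero, which adds its dimension to both $C$ and $R$. We discard this constant and take $A$ to be invertible, with singular values $S_1,\dots,S_n$. For $b\in\mathbb R^n$, define the filter
$$B_b=V\operatorname{diag}(b_i/S_i)\,U^T.$$

**Theorem 2.** *In this setting the following hold.*

*(i) We have $r_*=\min_{\gamma\ge0}\big[\gamma\epsilon^2+\sum_i(1-\gamma S_i^2)_+\big]$. If $\gamma_*$ attains this minimum, one can take $B_*=B_{b^*}$ with $b_i^*=\min\{1,\gamma_*S_i^2\}$. Problem (1) is solved by the filter with*
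$$b_i=\min\{1,\max\{\beta,\gamma S_i^2\}\},\tag{5}$$
*where $\beta\in[0,1]$ and $\gamma\ge0$ minimize*
$$\sum_i(1-b_i)^2+\lambda\max\Big\{r_*,\ \gamma\epsilon^2+\sum_i\big[(1-b_i)^2+4z_i\big]\Big\},\qquad z_i=(\beta-\gamma S_i^2)_+ .$$
*The minimum equals $j_\lambda$.*

*(ii) Suppose that $\operatorname{Var}(\sum_i\alpha_i\xi_i^2)\le K\sum_i\alpha_i^2$ for all $\alpha\in\mathbb R^n$, where $K\ge1$, and that $\eta=(8K/r_*)^{1/4}\le1$. Then*
$$(1-6\eta)\,j_\lambda\le J_\lambda\le(1+2\eta+\eta^2/\lambda)\,j_\lambda .$$
*The upper bound is achieved by applying $B_b$ to $w$ when*
$$\sum_i\big[2z_i-b_i(1-b_i)\big](\omega_i^2-1)\le\eta\,\rho(B_b),\qquad\omega=S^{-1}U^Tw,\tag{6}$$
*and applying $B_*$ otherwise.*

*(iii) Suppose that the singular values come in equal pairs, and that the corresponding pairs of coordinates of $\xi$ are independent and uniform on the circle of radius $\sqrt2$. Then $J_\lambda=j_\lambda$ exactly, for every even $n$ and all $\epsilon,\lambda$.*

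*Proof.* See Appendix A.3. ∎

Part (ii) covers all priors with independent symmetric coefficients and bounded fourth moments, such as Laplace and Bernoulli–Gaussian priors. Its lower bound holds for each such prior separately.

The singular values of the filter (5) are $\beta/S_i$ in the weakest directions, $\gamma S_i$ in intermediate ones, and $1/S_i$ in the strongest. Those of Raj et al. have the form $\min\{q,1/S_i\}$. Thus the optimal map need not cap the amplification of weak directions, because the gate protects them. The fallback $B_*$ is the noise-free case of the filter conjectured by Krainovic et al. (2023) for the objective without a clean term.

Finally, we return to the surrogate objective. Let $\bar B$ minimize $\bar R(B)=C(B)+\epsilon^2\|B\|^2$. Let $\bar r$ be the minimum, and put $\bar N=\bar r/\kappa$.

**Theorem 3.** *Let $(x,y)$ be centered and jointly Gaussian, with $\bar N\ge3$. Every Borel map satisfies*
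$$C(f)\ge C_0,\qquad \bar R(f)\ge\Big(1-\frac{33\log\bar N}{\sqrt{\bar N}}\Big)\bar r .$$
*Conversely, let $t>0$, and use (2) with $W,\bar B$ in place of $B,B_*$, with $G=W^TW-\bar B^T\bar B$ and $D=3t\sqrt{\kappa\bar r}$. Then*
$$C(f)\le C_0+\sqrt6\,e^{-t/4}\bar r,\qquad\bar R(f)\le\Big(1+\frac{2t+7}{\sqrt{\bar N}}\Big)^2\bar r .$$
*In particular, $\bar J_\lambda=(1+o(1))(C_0+\lambda\bar r)$ as $\bar N\to\infty$ with $\lambda$ fixed.*

*Proof.* See Appendix A.4. ∎

One map therefore minimizes both terms asymptotically. For high-dimensional Gaussian data, the trade-off in the theorem of Raj et al. is caused by the restriction to linear maps. In their setting, $\bar B$ is their filter with $\lambda/(1+\lambda)$ replaced by 1. The proof of Theorem 3 adapts Pinsker's lower bound and the selection of estimators by unbiased risk estimation (Kneip, 1994).

## 4. Examples

We compare the methods analytically on a block version of the ill-conditioned example of Raj et al. Let
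$$x\sim\mathcal N(0,I_{2k}),\qquad A=\operatorname{diag}(\sigma I_k,I_k),\qquad v=0,\qquad\epsilon^2=\theta^2\sigma^2k,$$
with $\theta\ge1$ fixed. We divide all errors by $k$ and report limits as $k\to\infty$ and $\sigma\to0$. Then $r_*=1$.

Consider the filter with $b_i=b\in[0,1]$ on the weak block and $b_i=1$ on the other. By formula (12) of the appendix,
$$C=(1-b)^2,\qquad s=(1-b)^2+b\min\{\theta^2,4\}.$$

On affine maps, $C$ and $R$ are convex and invariant under $O(k)\times O(k)$. Averaging over this group yields a linear map that is scalar on each block and no worse in either error. Attacking only the weak block shows that every affine map satisfies, for some real $b$,
$$C\ge(1-b)^2,\qquad R\ge(|1-b|+\theta|b|)^2 .$$
We may take $b\in[0,1]$, since clipping $b$ increases neither bound.

### 4.1 Linear Networks Are Suboptimal for Every Weight

Take $\theta=\sqrt2$ and let $\phi(b)=(1-b)^2+\lambda(1+b^2)$. Gated maps achieve $\min\phi$, whose unique minimizer is $1/(1+\lambda)\in(0,1)$. Affine maps have objective at least
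$$\min_{0\le b\le1}\big[\phi(b)+2(\sqrt2-1)\lambda\,b(1-b)\big]>\min\phi .$$
For $\lambda=1$, the gated value is $3/2$ and the affine bound is $1+1/\sqrt2$.

For $\theta=1+1/\lambda$, affine maps have objective at least $1+\lambda$, while $J_\lambda\le4\lambda$. The ratio is unbounded as $\lambda\to0$.

### 4.2 The Factor 4 Is Sharp

Take $\theta\ge2$ and require the clean error to vanish. Affine maps then have $R\ge\theta^2$. By Theorem 1(i) and (3), every map has $R\ge s(W)=4=4r_*$, and the gated inverse attains this value.

### 4.3 Shared Perturbations

The linear optimum of Raj et al. and the unrestricted optimum $\bar J_\lambda$ are, respectively,
$$\min_b\big[(1+\lambda)(1-b)^2+\lambda\theta^2b^2\big]=\frac{(1+\lambda)\lambda\theta^2}{1+\lambda+\lambda\theta^2}\qquad\text{and}\qquad\frac{\lambda\theta^2}{1+\theta^2}.$$
Their ratio always exceeds 1, and tends to $1+1/\lambda$ as $\theta\to\infty$.

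## 5. Conclusions

We determined the best trade-off between clean and adversarial reconstruction error over all measurable maps, and attained it with two linear maps and one quadratic test. The trade-off that remains is due to attacks that preserve the distribution of the measurements. Except for Theorem 2(iii), the bounds match only for large effective dimension, and we have not optimized their constants. Priors without Gaussian structure or sign symmetry, and learning the gate from finite data, remain open.

## A. Appendix

### A.1 Preliminaries

Write $\widetilde X=X-\mathbb EX$, and let $\operatorname{sd}$ denote standard deviation. We use three facts.

**(F1)** If $e\sim\mathcal N(0,\Sigma)$, then $\operatorname{Var}\|e\|^2=2\operatorname{tr}\Sigma^2\le2\|\Sigma\|\,\mathbb E\|e\|^2$. By Cauchy–Schwarz, $\mathbb E[1_F\|e\|^2]\le\sqrt{3\mathbb P(F)}\,\mathbb E\|e\|^2$ for every event $F$.

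**(F2)** If $Q$ is a quadratic form in a centered Gaussian vector and $\operatorname{sd}(Q)\le\varsigma$, then $\mathbb P(\widetilde Q>t\varsigma)\le2e^{-t/2}$.

To see this, write $\widetilde Q=\sum\alpha_i(\zeta_i^2-1)$ with independent standard normal $\zeta_i$ and $2\sum\alpha_i^2\le\varsigma^2$. For $|c|<1/2$ we have $\log\mathbb Ee^{c(\zeta_i^2-1)}\le c^2/(1-2|c|)$. Hence $\log\mathbb Ee^{\widetilde Q/(2\varsigma)}\le\frac{1/8}{1-1/\sqrt2}<\log2$, and Markov's inequality applies.

**(F3)** Araki & Yamagami (1981) proved that $\|(M^TM)^{1/2}-(M'^TM')^{1/2}\|_F\le\sqrt2\,\|M-M'\|_F$ for matrices $M,M'$ of the same size. Writing centered jointly Gaussian vectors as $X=M^T\zeta$ and $X'=M'^T\zeta$, with $\zeta$ standard normal, gives
$$\|\operatorname{cov}(X)^{1/2}-\operatorname{cov}(X')^{1/2}\|_F^2\le2\,\mathbb E\|X-X'\|^2 .$$

For a matrix $B$ and an attack $u$, we write
$$e=Bu-x,\qquad\delta=u-y,\qquad\ell=\ell(B,u)=\mathbb E\|e\|^2,\qquad a=\mathbb E\|\delta\|^2 .$$
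We also put $P=\Sigma_y^{1/2}$. An attack is *independent* if $\delta$ is independent of $(x,y)$.

**Lemma 1.** *Let $\mathcal A$ be the class of all attacks, of stealthy attacks, or of independent attacks. Let $\Lambda(B)$ be the maximum of $\ell(B,\cdot)$ over feasible members of $\mathcal A$. For every $B$ and $D\ge0$ there are $\gamma\ge0$ and a feasible $u\in\mathcal A$ such that*
$$u\text{ maximizes }\ell-\gamma a\text{ over }\mathcal A,\qquad\gamma(\epsilon^2-a)=D,\qquad\ell\ge\Lambda(B)-D.\tag{7}$$
*One can also choose $B,u,\gamma$ together so that, in addition, $B$ minimizes $\ell(\cdot,u)$. When $D=0$, this $B$ may be any minimizer of $\Lambda$.*

*Proof.* The joint covariances arising from $\mathcal A$ form a closed convex set on which $\ell$ and $a$ are affine. Its feasible part is compact, and $u=y$ is strictly feasible.

For $D=0$, Lagrange duality gives (7) for every feasible maximizer of $\ell$. For $D>0$, let $u$ be any feasible maximizer of
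$$\Psi=(\epsilon^2-a)\exp(\ell/D).$$
Then $a<\epsilon^2$. The first-order condition for $D\log\Psi$ says that $u$ maximizes $\ell-\gamma a$ over $\mathcal A$, with $\gamma=D/(\epsilon^2-a)$. Every feasible competitor therefore has error at most $\ell+\gamma(\epsilon^2-a)=\ell+D$.

Both $\ell$ and $\Psi$ are continuous, convex in $B$, and quasi-concave on the compact convex set of feasible covariances. By the minimax theorem of Sion (1958), the minimization and maximization can be interchanged. Their maxima over $u$ are coercive in $B$, as $u=y$ shows. Hence both functions have saddle points, and every minimax $B$ belongs to one. This proves the last two claims. ∎

The next two lemmas turn the optimality of an attack into a bound that holds for every input $w$.

**Lemma 2.** *Suppose that $u$ maximizes $\ell-\gamma a$ over all attacks and $B$ minimizes $\ell(\cdot,u)$. There is a quadratic form $q_*$ in $(x,y)$ such that, almost surely,*
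$$\|Bw-x\|^2-\gamma\|w-y\|^2\le q_*\quad\text{for all }w,$$
*with equality at $w=u$. Both $q_*$ and $\gamma\|\delta\|^2$ have variance at most $2\kappa\ell$.*

*Proof.* By the normal equations, $e$ is independent of $u$, and $\operatorname{cov}(e)\preceq\Sigma_x$. Adding independent noise to $u$ shows that $B^TB\preceq\gamma I$. Varying $u$ in the direction $B^Te-\gamma\delta$ shows that $\gamma\delta=B^Te$. The left side is therefore concave in $w$ and stationary at $w=u$.

Let $M=BB^T/\gamma$. If $\gamma=0$, then $B=0$ and we set $M=0$. In both cases,
$$0\preceq M\preceq I,\qquad\gamma\|\delta\|^2=e^TMe,\qquad By-x=(I-M)e .$$
The maximum over $w$ is thus
$$q_*=e^T(I-M)e=(By-x)^T(I-M)^+(By-x).$$
Apply (F1) to $M^{1/2}e$ and $(I-M)^{1/2}e$. ∎

**Lemma 3.** *Suppose that $B$ is admissible and $u$ maximizes $\ell-\gamma a$ over stealthy attacks. Define $T$ and $G$ from $B$ and $\gamma$ by step 2 of Algorithm 1. There is a quadratic form $q$ in $(x,y)$ such that, almost surely,*
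$$\|Bw-x\|^2-\gamma\|w-y\|^2\le w^TGw+q\quad\text{for all }w,\tag{8}$$
*with equality at $w=u$. Moreover,*
$$\operatorname{sd}(y^TGy)\le2\sqrt{\kappa\ell},\qquad\operatorname{sd}(\gamma\|\delta\|^2)\le7\sqrt{\kappa\ell},\qquad\operatorname{sd}(q)\le12\sqrt{\kappa\ell}.$$

*Proof.* We begin with the Gaussian coupling argument of Olkin & Pukelsheim (1982). Put $h=\gamma y-B^Tx$. Then $T=P^{-1}(P\operatorname{cov}(h)P)^{1/2}P^{-1}$, and $h$ lies almost surely in the range of $T$. Hence
$$2w^Th\le w^TTw+h^TT^+h,$$
with equality exactly when $Tw=h$. This is (8), with $q=\|x\|^2-\gamma\|y\|^2+h^TT^+h$.

If $y'\sim\mathcal N(0,\Sigma_y)$, then $Ty'$ has the law of $h$. Sampling from the conditional law of $y'$ given $Ty'=h$ therefore gives a stealthy attack with equality in (8). The right side of (8) has the same expectation for all stealthy attacks. So the maximizer $u$ also attains equality, and $Tu=h$.

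For the variance bounds, define
$$\hat u=P^{-1}u,\qquad\hat y=P^{-1}y,\qquad H=P(B^TB+T)P,\qquad\Gamma=\gamma\Sigma_y,\qquad\psi=PB^Te .$$
Both $\hat u$ and $\hat y$ have identity covariance. Also $H,\Gamma\succeq0$ and $H-\Gamma=PGP$. The identity $Tu=h$ becomes
$$H\hat u-\Gamma\hat y=\psi,$$
and admissibility gives $\mathbb E\|\psi\|^2\le\kappa\ell$. By (F3), $\|H-\Gamma\|_F^2\le2\kappa\ell$. Hence $\operatorname{Var}(y^TGy)=2\|PGP\|_F^2\le4\kappa\ell$.

Next let $\hat\delta=\hat u-\hat y$, whose covariance $\Delta$ satisfies $\Delta\preceq4I$. Since $\Gamma\hat\delta=\psi-(H-\Gamma)\hat u$, we have $\mathbb E\|\Gamma\hat\delta\|^2\le(1+\sqrt2)^2\kappa\ell$. As $\gamma\|\delta\|^2=\hat\delta^T\Gamma\hat\delta$,
$$\operatorname{Var}(\gamma\|\delta\|^2)=2\operatorname{tr}(\Gamma\Delta\Gamma\Delta)\le8\,\mathbb E\|\Gamma\hat\delta\|^2\le49\kappa\ell .$$

Finally, $\operatorname{cov}(e)\preceq4\kappa I$, so $\operatorname{sd}(\|e\|^2)\le3\sqrt{\kappa\ell}$ by (F1). Equality in (8) reads $q=\|e\|^2-\gamma\|\delta\|^2-u^TGu$. Adding the three standard deviations bounds $\operatorname{sd}(q)$. ∎

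### A.2 Proof of Theorem 1

**Part (ii).** Write $\rho=\rho(B)$. Apply Lemma 1 with $D=0$ twice: to $B_*$ with all attacks, and to $B$ with stealthy attacks. In both cases $\gamma a=\gamma\epsilon^2$. The equality cases of Lemmas 2 and 3 determine $\mathbb Eq_*$ and $\mathbb Eq$. Substituting these values gives, whenever $\|w-y\|\le\epsilon$,
$$\|B_*w-x\|^2\le r_*+\widetilde q_*,$$
$$\|Bw-x\|^2\le s(B)+\big(w^TGw-\operatorname{tr}(G\Sigma_y)\big)+\widetilde q .$$
The gate bounds the middle term whenever $B$ is used. Hence
$$R(f)\le\rho+2t\sqrt{\kappa\rho}+\mathbb E|\widetilde q|+\mathbb E|\widetilde q_*|\le\rho+(2t+14)\sqrt{\kappa\rho},$$
and $\sqrt{\kappa\rho}\le\rho/\sqrt N$.

By Lemma 3 and (F2), the clean measurement is rejected with probability $p\le2e^{-t/2}$. By (F1),
$$C(f)\le C(B)+\sqrt{3p}\,C(B_*)\le C(B)+\sqrt6\,e^{-t/4}r_* .$$

**Part (i).** If $R(f)=\infty$, take $B=W$. Otherwise $C(f)\le R(f)<\infty$. For any attack, let $F=\{\|\delta\|>\epsilon\}$. Then
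$$R(f)\ge\mathbb E\big[1_{F^c}\|f(u)-x\|^2\big].$$
If (7) holds with $D>0$, then $F$ is exactly the event that $\gamma\|\delta\|^2$ exceeds its mean by more than $D$.

*Step 1: the bound by $r_*$.* Apply the joint form of Lemma 1 to all attacks, with $D=28\sqrt{\kappa r_*}\log N$. Call the resulting pair $(B',u)$. Then
$$r_*-D\le\ell\le\ell(B_*,u)\le r_* .$$
Lemma 2 and (F2), with $\varsigma=7\sqrt{\kappa r_*}$, give $\mathbb P(F)\le2N^{-2}$.

Let $\nu(u)$ be the unit vector in the direction of $f(u)-B'u$, or zero if this difference vanishes. Then
$$\|f(u)-x\|^2\ge\|e\|^2-\langle\nu(u),e\rangle^2 .$$
The residual $e$ is independent of $u$ and has covariance at most $\kappa I$, so $\mathbb E\langle\nu(u),e\rangle^2\le\kappa$. By (F1),
$$R(f)\ge r_*-D-\frac{\sqrt6\,r_*}{N}-\kappa\ge\Big(1-\frac{33\log N}{\sqrt N}\Big)r_*.\tag{9}$$

*Step 2: the choice of $B$.* In $L^2$ of the law of $y$, let $B$ be the projection of $f$ onto the compact convex set of admissible linear maps. Put $g=f-B$.

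A stealthy attack $u$ has the law of $y$. It also satisfies $\mathbb E[x\mid u]=Lu$ with $L\Sigma_yL^T\preceq\Sigma_x$, so $L$ is admissible. The projection inequality gives
$$\mathbb E\langle g(u),Bu-x\rangle=\langle f-B,\,B-L\rangle_{L^2}\ge0.\tag{10}$$
Taking $u=y$ shows that $C(f)\ge C(B)+\|g\|_{L^2}^2$. In particular, $\|g\|_{L^2}^2\le R(f)$.

For any stealthy attack, we have $\|f(u)-x\|^2\ge\|e\|^2+2\langle g(u),e\rangle$. Integrating over $F^c$, and using (10) and Cauchy–Schwarz, we obtain
$$R(f)\ge\ell-\mathbb E[1_F\|e\|^2]-2\sqrt{R(f)\,\mathbb E[1_F\|e\|^2]}.\tag{11}$$

*Step 3: the bound by $s=s(B)$.* By (9), we may assume $s\ge r_*$. We may also assume $s\ge R(f)$. Apply Lemma 1 to this $B$ and to stealthy attacks, with $D=28\sqrt{\kappa s}\log N$. Then $s-D\le\ell\le s$.

Lemma 3 and (F2) give $\mathbb P(F)\le2N^{-2}$, so $\mathbb E[1_F\|e\|^2]\le\sqrt6\,s/N$. By (11) and $N\ge3$,
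$$\frac{R(f)}{s}\ge1-\frac{28\log N}{\sqrt N}-\frac{\sqrt6}{N}-\frac{2\cdot6^{1/4}}{\sqrt N}\ge1-\frac{33\log N}{\sqrt N}.$$

**Part (iii).** The lower bound follows from (i). For linear $f$, inequality (10) shows that projection onto the admissible maps increases neither $C$ nor $s$. Thus (1) has an admissible minimizer. Apply (ii) to it with $t=4\log(N(1+1/\lambda))$, and use $j_\lambda\ge\lambda\rho(B)\ge\lambda r_*$. The relative excess is at most $(2t+14)/\sqrt N+\sqrt6/N$, which is within the stated bound. ∎

### A.3 Proof of Theorem 2

In the coordinates $\omega=S^{-1}U^Tw$,
$$\|B_bw-x\|^2=\sum_i(b_i\omega_i-\xi_i)^2,\qquad\|w-y\|^2=\sum_iS_i^2(\omega_i-\xi_i)^2 .$$
We use two non-Gaussian perturbations $u=US\omega$. Both are built from independent Bernoulli variables $\tau_i$, independent of $\xi$.

- *Erasure:* $\omega_i=(1-\tau_i)\xi_i$, with $\mathbb E\tau_i=d_i\in[0,1]$.
- *Flip:* $\omega_i=(1-2\tau_i)\xi_i$, with $\mathbb E\tau_i=d_i/4$ and $d_i\in[0,4]$.

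Both have $a=\sum S_i^2d_i$, and both share their second moments with a Gaussian attack. By sign symmetry, a flip has the law of $y$ and satisfies $\mathbb E[\xi_i\mid\omega]=(1-d_i/2)\omega_i$.

**Part (i).** By linear programming duality,
$$\min_{\gamma\ge0}\Big[\gamma\epsilon^2+\sum(1-\gamma S_i^2)_+\Big]=\max\Big\{\sum d_i:\ 0\le d_i\le1,\ \sum S_i^2d_i\le\epsilon^2\Big\}.$$
Under an erasure, every matrix has error at least $\sum d_i$, so $r_*$ is at least this value. Conversely, convexity of the square gives
$$\|B_{b^*}w-x\|^2\le\gamma_*\|w-y\|^2+\sum(1-b_i^*)\xi_i^2 .$$
Taking expectations at $w=u$ proves the formulas for $r_*$ and $B_*$.

For a stealthy attack, put $d_i=\mathbb E(\omega_i-\xi_i)^2\in[0,4]$. Then $\mathbb E(b_i\omega_i-\xi_i)^2=(1-b_i)^2+b_id_i$. Flips realize every $d\in[0,4]^n$. Hence, for all $b\in\mathbb R^n$,
$$\begin{aligned}s(B_b)&=\sum(1-b_i)^2+\max\Big\{\sum b_id_i:\ 0\le d_i\le4,\ \sum S_i^2d_i\le\epsilon^2\Big\}\\&=\sum(1-b_i)^2+\min_{\gamma\ge0}\Big[\gamma\epsilon^2+4\sum(b_i-\gamma S_i^2)_+\Big].\end{aligned}\tag{12}$$

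The functions $C$ and $s$ are convex, and are invariant under conjugation of $V^TBU$ by diagonal sign matrices. By averaging, (1) has a minimizer of the form $B_b$. By (12), we may clip $b$ to $[0,1]^n$.

Substitute the second line of (12) into (1), and fix a joint minimizer $(b,\gamma)$. Write $\lambda\max\{r_*,X\}=\max_{0\le\mu\le\lambda}[\mu X+(\lambda-\mu)r_*]$. By the minimax theorem in $(b,\mu)$, there is a $\mu\in[0,\lambda]$ such that each $b_i$ minimizes
$$(1+\mu)(1-b_i)^2+4\mu(b_i-\gamma S_i^2)_+$$
on $[0,1]$. The unique minimizer is (5), with $\beta=\big(\frac{1-\mu}{1+\mu}\big)_+$. For filters of the form (5), $(b_i-\gamma S_i^2)_+=z_i$. This proves (i).

**Part (ii), upper bound.** Put $G_i=2z_i-b_i(1-b_i)$, $q_i=1-b_i+2z_i$ and $\rho=\rho(B_b)$. We have
$$(b_i\omega_i-\xi_i)^2=b_i(\omega_i-\xi_i)^2-b_i(1-b_i)\omega_i^2+(1-b_i)\xi_i^2,$$
$$b_i(\omega_i-\xi_i)^2\le\gamma S_i^2(\omega_i-\xi_i)^2+2z_i(\omega_i^2+\xi_i^2).$$
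Also $G_i+q_i=(1-b_i)^2+4z_i$, so $\gamma\epsilon^2+\sum(G_i+q_i)\le\rho$. Therefore, whenever $\|w-y\|\le\epsilon$,
$$\begin{aligned}\|B_bw-x\|^2&\le\rho+\sum G_i(\omega_i^2-1)+\sum q_i(\xi_i^2-1),\\ \|B_*w-x\|^2&\le r_*+\sum(1-b_i^*)(\xi_i^2-1).\end{aligned}\tag{13}$$

Now $G_i^2\le q_i^2\le2[(1-b_i)^2+4z_i]$ and $\sum(1-b_i^*)^2\le r_*$. At $\omega=\xi$, each of the three sums in (13) thus has standard deviation at most $\sqrt{2K\rho}\le\eta^2\rho/2$. It follows that $R(f)\le(1+\eta+\eta^2)\rho$.

By Chebyshev's inequality, (6) rejects the clean measurement with probability $p\le\eta^2/4$. The second line of (13) then gives
$$C(f)\le C(B_b)+p\rho+\sqrt p\,\eta^2\rho/2\le C(B_b)+\eta^2\rho .$$
Since $\lambda\rho\le j_\lambda$, the upper bound follows.

**Part (ii), lower bound.** Let $X=\sum\alpha_i\xi_i^2$, where the $\alpha_i\in[0,4]$ are independent of each other and of $\xi$. Conditioning on $\alpha$ gives
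$$\operatorname{Var}X\le(K+1)\sum\mathbb E\alpha_i^2\le8K\,\mathbb EX .$$
Suppose that $X$ and $X'$ are two such variables, with means at most some $\Lambda\ge r_*$. Their standard deviations are then at most $\eta^2\Lambda$. For $F=\{\widetilde{X'}>\eta\Lambda\}$, the Chebyshev and Cauchy–Schwarz inequalities give
$$\mathbb P(F)\le\eta^2,\qquad\mathbb E[1_FX]\le2\eta^2\Lambda.\tag{14}$$

Let $R(f)<\infty$. First use an erasure, with $D=\eta r_*$ and $d\in[0,1]^n$ chosen to maximize $\sum d_i+D\log(\epsilon^2-a)$. Put $\gamma=D/(\epsilon^2-a)$. As in Lemma 1, $d$ maximizes $\sum(1-\gamma S_i^2)d_i$ over $[0,1]^n$, and $r_*-D\le\sum d_i\le r_*$.

In particular, $\gamma S_i^2\le1$ whenever $d_i>0$. So (14) applies with $X=\sum\tau_i\xi_i^2$, $X'=\gamma\|\delta\|^2$ and $\Lambda=r_*$, and $F=\{\|\delta\|>\epsilon\}$.

Condition on $\tau$, on all the $|\xi_i|$, and on the signs of the coordinates that are not erased. This determines $u$ and $F$, while the erased coordinates still have mean zero. Hence
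$$R(f)\ge\mathbb E[1_{F^c}X]\ge(1-\eta-2\eta^2)r_* .$$

Next, let $B_b$ be the $L^2$ projection of $f$ onto the filters with $b\in[-1,1]^n$. The regression of $x$ on any flip is such a filter. So the argument of Step 2 in A.2 gives $C(f)\ge C(B_b)$, and gives (11) for every flip.

We may assume $s=s(B_b)\ge\max\{r_*,R(f)\}$. With $D=\eta s$, choose $d\in[0,4]^n$ to maximize $\sum b_id_i+D\log(\epsilon^2-a)$, and define $\gamma$ as before. Then $s-D\le\ell\le s$, and $\gamma S_i^2\le b_i\le1$ whenever $d_i>0$.

Thus (14) applies with $X=\|e\|^2$, $X'=\gamma\|\delta\|^2$ and $\Lambda=s$. By (11),
$$R(f)\ge(1-\eta-2\eta^2-2\sqrt2\,\eta)s\ge(1-6\eta)s .$$
Altogether, $C(f)\ge C(B_b)$ and $R(f)\ge(1-6\eta)\rho(B_b)$, which proves the lower bound.

**Part (iii).** The coefficients in (13) are constant on pairs, so its three sums vanish at $\omega=\xi$. The gate (6) with threshold 0 therefore has $C(f)=C(B_b)$ and $R(f)\le\rho(B_b)$. Hence $J_\lambda\le j_\lambda$.

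For the converse, regard each pair of coordinates as a complex number $\zeta_j$. By averaging, the optimal $d$ in the linear programs above can be taken constant on pairs, provided that $b$ is. All signs below are independent and uniform.

Replace the erasure by $\omega_j=\cos\varphi_j\exp(\pm\mathrm i\varphi_j)\zeta_j$, where $\sin^2\varphi_j=d_j$. Then $\|\delta\|\le\epsilon$ almost surely and $\mathbb E[\zeta\mid\omega]=\omega$. So $R(f)\ge\mathbb E\|\omega-\zeta\|^2=r_*$.

Replace the flip by $\omega_j=\exp(\pm\mathrm i\varphi_j)\zeta_j$, where $2-2\cos\varphi_j=d_j$. This preserves the law of $y$. It also has $\|\delta\|\le\epsilon$ almost surely and $\mathbb E[\zeta_j\mid\omega]=\omega_j\cos\varphi_j$. Project $f$ onto the filters with $b\in[-1,1]^n$ constant on pairs. Step 2 of A.2, now with $\mathbb P(F)=0$, gives $C(f)\ge C(B_b)$ and $R(f)\ge s(B_b)$. Hence $J_\lambda\ge j_\lambda$. ∎

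### A.4 Proof of Theorem 3

For independent attacks, the function $\Lambda$ of Lemma 1 is $\Lambda(B)=C(B)+\epsilon^2\|B\|^2$. If $B$ minimizes $\ell(\cdot,u)$ for such an attack, then
$$\operatorname{cov}(By)\preceq\operatorname{cov}(Bu)\preceq\kappa I,\qquad\operatorname{cov}(By-x)+\operatorname{cov}(B\delta)=\operatorname{cov}(e)\preceq\kappa I.\tag{15}$$

**Lower bound.** We have $C(f)\ge C_0$ because $Wy=\mathbb E[x\mid y]$.

Apply the joint form of Lemma 1 to independent attacks, with $D=28\sqrt{\kappa\bar r}\log\bar N$. The covariance of $\delta$ maximizes $\operatorname{tr}((B^TB-\gamma I)\Delta)$ over $\Delta\succeq0$. Hence $B^TB\preceq\gamma I$, and $\gamma\|\delta\|^2=\|B\delta\|^2$ almost surely. By (15) and (F1), this variable has variance at most $2\kappa\ell$.

Conditioning on $\delta$ gives $\bar R(f)\ge\mathbb E[1_{F^c}\|f(u)-x\|^2]$. The derivation of (9) now applies, with $\bar B,\bar r,\bar N$ in place of $B_*,r_*,N$.

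**Upper bound.** By Lemma 1 with $D=0$ and (15), $\bar B$ is admissible and $\operatorname{cov}(\bar By-x)\preceq\kappa I$. The same two properties hold for $W$. We have
$$G=W^T(W-\bar B)+(W-\bar B)^T\bar B,\qquad\|(W-\bar B)P\|_F^2=C(\bar B)-C_0\le\bar r .$$
Thus $\|PGP\|_F\le2\sqrt{\kappa\bar r}$, and $\operatorname{sd}(y^TGy)\le3\sqrt{\kappa\bar r}$. The bound on $C(f)$ follows from (F2) and (F1), as in A.2.

Now fix a deterministic $\delta$ with $\|\delta\|\le\epsilon$. Put $w=y+\delta$ and $\chi=(\delta^TG\delta)_+$, and define
$$X_0=\|Ww-x\|^2,\qquad X_1=\|\bar Bw-x\|^2,\qquad Z=w^TGw-\operatorname{tr}(G\Sigma_y).$$
Then $\mathbb EX_0\le\bar r+\chi$, $\mathbb EX_1\le\bar r$ and $\mathbb EZ=\delta^TG\delta$.

The squared norm of an $\mathcal N(\mu,\Sigma)$ vector has variance $2\operatorname{tr}\Sigma^2+4\mu^T\Sigma\mu$. Hence $\operatorname{Var}X_i\le4\kappa\,\mathbb EX_i$. Also $\|PG\delta\|\le\sqrt\kappa\,(\|W\delta\|+\|\bar B\delta\|)\le2\sqrt{\kappa(\bar r+\chi)}$, so
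$$\operatorname{Var}Z=2\|PGP\|_F^2+4\|PG\delta\|^2\le25\kappa(\bar r+\chi).$$

Let $p$ be the probability that $w$ is accepted, and put $Y=\bar r+p\chi$. On acceptance, $\chi\le D+|\widetilde Z|$. Therefore
$$Y\le\bar r+D+\sqrt p\,\operatorname{sd}(Z)\le\bar r+D+5\sqrt{\kappa Y},$$
which implies $\sqrt Y\le\sqrt{\bar r+D}+5\sqrt\kappa$. Finally,
$$\mathbb E\|f(w)-x\|^2\le Y+\sqrt p\,\operatorname{sd}(X_0)+\operatorname{sd}(X_1)\le Y+4\sqrt{\kappa Y}\le\big(\sqrt{\bar r+D}+7\sqrt\kappa\big)^2 .$$
Since $\sqrt{\bar r+D}\le\sqrt{\bar r}+2t\sqrt\kappa$, the stated bound holds uniformly in $\delta$. Taking $t=\log\bar N$ gives the last assertion. ∎
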